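\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\expit}{expit}
\DeclareMathOperator{\Var}{Var}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cI}{\mathcal I}
\newcommand{\cS}{\mathcal S}
\newcommand{\UU}{\mathbb U}
\newcommand{\av}[1]{\langle #1\rangle}

\title{The competing risks Cox model with missing cause of failure and auxiliary case covariates with many levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that the cause of failure is missing at random given covariates measured on cases only. Nevo, Nishihara, Ogino and Wang showed that a competing risks Cox model can then be fitted without modeling the missingness. Their theorem allows a fixed number of parameters for the auxiliary covariates and the baseline hazard ratios. We add to their model a categorical auxiliary covariate with $d$ levels, whose distribution within each cause is unspecified, and let $d$ grow with the sample size $n$. Their estimator can lose its root-$n$ rate as soon as $d/\sqrt n\to\infty$. We construct an estimating equation that is exactly unbiased for every missingness probability. Its root is asymptotically normal and semiparametrically efficient whenever $d=o(n)$, and no estimator has this property on a larger range. When the categorical covariate is the only auxiliary one, we also find the minimax rate, $n^{-1/2}+\sqrt d/n$, and give valid confidence intervals for all $d=o(n^2)$.
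\end{abstract}

\section{Introduction}

Cohort studies of tumor subtypes treat each subtype as a competing cause of failure, and the subtype is often unknown for many of the cases. Whether it is recorded depends on features of the case, such as the location and stage of the tumor or the hospital that holds the tissue. Nevo et al.\ (2016) assumed that the subtype is missing at random (MAR) given these auxiliary case covariates, the event time and the risk factors. Building on Dewanji (1992) and Goetghebeur and Ryan (1995), they obtained a partial likelihood from which the missingness probability factors out. Their main theorem says that its maximizer is consistent and asymptotically normal, whatever that probability is. The theorem needs models of fixed dimension for the auxiliary covariates and for the baseline hazard ratios.

MAR becomes more credible as more features are included, but cross-classifying even a few features produces many levels. Nevo et al.\ suggest passing to a low-dimensional summary. However, MAR given the features does not imply MAR given a summary. We ask how large the number of levels $d$ can be if all of them are kept. This is an incidental parameter problem (Neyman and Scott, 1948) in which each level also has its own unknown missingness function.

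Existing methods do not answer this question. Augmented weighting (Gao and Tsiatis, 2005; Hyun et al., 2012) and the pseudo-likelihood of Bakoyannis et al.\ (2020) require a correct model of fixed dimension for the missingness probability or for the subtype probability. Hait (2026), who treats missing failure indicators, allows flexible estimators of both, provided that the product of their errors is $o_p(n^{-1/2})$. With $d$ equally likely levels, this amounts to $d=o(\sqrt n)$. General bias corrections go further. The jackknife reaches about $n^{2/3}$ parameters in smooth estimating equations (Lin et al., 2024), and higher-order constructions reduce the bias to a higher power of the error of a pilot estimator (Bonhomme et al., 2026; Chang and Kuchibhotla, 2026). No fixed power suffices when that error vanishes arbitrarily slowly, or does not vanish.

We remove the bias exactly. Our estimator is efficient for all $d=o(n)$, in a model that contains that of Nevo et al.\ as the case $d=1$. A second estimator covers $d=o(n^2)$ when there is no other auxiliary covariate. Lower bounds show that both ranges are the largest possible. The closest result we know is that of Zeng et al.\ (2024), who obtain mean squared error $1/n+d/n^2$ for a homogeneous treatment effect with a $d$-level confounder. There the target is a within-level contrast. Here, comparing subtypes within a level identifies only differences between their coefficients. The coefficients themselves require the cases with missing subtype, and therefore a way around the missingness probability. Rathouz (2003) studies the related problem of missing covariates in highly stratified designs.

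Section 2 gives the model. Sections 3 and 4 present the two estimators. Section 5 contains the lower bounds and an example in which the partial likelihood fails, and Section 6 concludes. The longer proofs are in Appendices A--C.

\section{Models and notations}

We follow $n$ independent and identically distributed subjects on $[0,\tau]$. Let $T$ be the follow-up time, $\delta$ the case indicator, $\xi(t)=I(T\ge t)$, and $X(t)$ a predictable covariate vector. A case has a subtype $Y\in\{1,\dots,K\}$, and $O$ indicates that $Y$ is observed. Put $R=OY$. Every case has auxiliary covariates $Q=(G,W)$, where $G$ takes finitely or countably many values, called levels. Write $z=(t,x,g,w)$ and $Z=(T,X(T),G,W)$.

Given the subject's past, a failure of subtype $k$ with auxiliary values $(g,w)$ has intensity
\begin{equation}\label{model}
\begin{gathered}
\xi(t)\,\lambda_g(t)\,a_{gk}\,h_k(z;\theta_0)\,\mu(dw),\qquad x=X(t),\\
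h_k(z;\theta)=\alpha_k(t;\eta)\exp(\beta_k^Tx)\,\nu_k(w\mid t,x,g;\psi).
\end{gathered}
\end{equation}
Here $\theta=(\beta,\eta,\psi)$ has fixed dimension, and $\nu_k$ is a density with respect to a probability measure $\mu$. The functions $\lambda_g\ge0$ and the probability vectors $a_g=(a_{g1},\dots,a_{gK})$ are unspecified. Given the past and such a failure, the subtype is observed with probability $\pi(z)$, which does not depend on $k$. This is assumption MAR$_{T,X,Q}$ of Nevo et al. We assume neither a model nor any smoothness for $\pi$.

Summing \eqref{model} over $(g,w)$ gives the Cox hazard $\lambda_{0k}(t)\exp(\beta_k^Tx)$, with $\lambda_{0k}=\alpha_k\sum_g\lambda_ga_{gk}$. If $G$ is constant, \eqref{model} is the model of Nevo et al., with $a_{gk}$ carrying the free multiplicative constants of the baseline hazard ratios. In general, $G$ is independent of $X$ given $(Y,T)$, as they assume of tumor location in their data analysis. Section 5 shows that this restriction cannot be dropped. The level may include the time interval in which the case occurred, since $\lambda_g$ may vanish outside that interval.

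Let $p_g=P(\delta=1,G=g)$, and let $E_g$ denote expectation for a case at level $g$. The effective number of levels is
\[
d_n=\sum_g\min(1,np_g).
\]
It has the order of the expected number of distinct levels in the sample, and is at most the actual number of levels. For a function $F(z)$ and a group of $m$ subjects, define the risk-set averages
\[
\av F_m(t,g)=\frac1m\sum_{j}\xi_j(t)\int F(t,X_j(t),g,w)\,\mu(dw),\qquad \av F=E\av F_m .
\]
Put $S_k=\av{h_k}_m$ and $s_k=\av{h_k}$. These depend only on $(t,\theta)$. Put also $s(t,g)=\sum_ka_{gk}s_k(t;\theta_0)$. For a function $F(z,r)$, write $F_r=F(\cdot,r)$ and $\bar F_k=\pi F_k+(1-\pi)F_0$. A dot denotes a derivative in $\theta$.

We condition on the time and the level of each failure. With $b$ in place of $a_g$, the population version of a case's log partial likelihood is
\[
\ell(z,r;\theta,b)=\log\frac{\sum_{k}I(r\in\{0,k\})\,b_kh_k(z;\theta)}{\sum_kb_ks_k(t;\theta)} .
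\]
Let $\ell_\theta$ and $\ell_a$ be its gradients in $\theta$ and in $(\log b_2,\dots,\log b_K)$ at $(\theta_0,a_g)$. Define
\[
\Gamma_g=E_g(\ell_\theta\ell_a^T)\{E_g(\ell_a\ell_a^T)\}^{-1},\qquad e=\ell_\theta-\Gamma_g\ell_a,\qquad \cI=E(\delta\,ee^T).
\]
Let $\cS_i$ be $\delta_ie(Z_i,R_i)$ minus its compensator. It has mean zero and variance $\cI$.

The law of the data may change with $n$, so our results are uniform. The following conditions hold with fixed $\epsilon,c_0>0$.
\begin{itemize}
\item[(C1)] The parameter set $\Theta$ is fixed, compact and convex, and contains the ball of radius $\epsilon$ about $\theta_0$. The covariate $X$, the functions $\log h_k$ and their first three $\theta$-derivatives are uniformly bounded.
\item[(C2)] $P(T\ge\tau)\ge\epsilon$ and $P(\delta=1)\ge\epsilon$. At every level, $E_gO\ge\epsilon$ and $a_g\in\mathcal A=\{b:\sum_kb_k=1,\ \min_kb_k\ge\epsilon\}$.
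\item[(C3)] $\cI\succeq c_0\Id$. For each $\kappa>0$, the quantity $E[\delta\{\ell(Z,R;\theta_0,a_G)-\ell(Z,R;\theta,b_G)\}]$ is bounded away from zero, uniformly over $n$, over $|\theta-\theta_0|\ge\kappa$ and over all arrays $b_g\in\mathcal A$.
\end{itemize}
The \emph{basic model} is the case with no $W$ and $h_k=\exp(\beta_k^Tx)$. In it, (C3) follows from (C1), (C2) and the next condition (Appendix B).
\begin{itemize}
\item[(C4)] $\pi\ge\epsilon$, and $\Var\{X(t)\mid T\ge t\}\succeq\epsilon\,\Id$ for all $t$.
\end{itemize}

\section{Estimation and inference with fewer levels than subjects}

The partial likelihood score is nonlinear in $a_g$, so noise in an estimate of $a_g$ becomes bias. We replace the score by a function that is linear in $a_g$, and we estimate $a_g$ without bias up to a scale factor.

For a group of $m$ subjects, let $N_g$ be the number of its cases at level $g$. Put
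\[
A_{gk}(\theta)=\frac1{N_g}\sum_{j:\,\delta_j=1,\,G_j=g}\frac{I(R_j=k)}{h_k(Z_j;\theta)},
\]
with $A_{gk}=0$ if $N_g=0$. For any bounded vector function $\phi(z,r)$, put
\begin{equation}\label{D}
D_k(z,r;\theta)=S_k\phi_r(z)-\av{h_k\phi_0}_m-I(r\ne0)\,S_r\frac{h_k(z)}{h_r(z)}\{\phi_k(z)-\phi_0(z)\}.
\end{equation}
The last term resembles the weighted terms of Robins et al.\ (1994), but its weight does not involve $\pi$.

\begin{lemma}\label{key}
(i) $E_g\{I(R=k)/h_k(Z;\theta_0)\}=c_ga_{gk}$, where $c_g=p_g^{-1}\int\lambda_g\av\pi\,dt$ does not depend on $k$.

(ii) Let $\bar D_{k,l}=\pi D_k(\cdot,l)+(1-\pi)D_k(\cdot,0)$. For all $t,g,\theta,\phi$ and $\pi$,
\[
\av{h_l\bar D_{k,l}}_m=S_k\av{h_l\bar\phi_l}_m-S_l\av{h_k\bar\phi_k}_m ,
\qquad\text{and hence}\qquad
\sum_{k,l}a_{gk}a_{gl}\av{h_l\bar D_{k,l}}_m=0 .
\]
The same holds with population averages throughout.
\end{lemma}

\begin{proof}
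In (i), the factor $h_k$ cancels against \eqref{model}. In (ii), the three terms of \eqref{D} contribute $S_k\av{h_l\bar\phi_l}_m$, $-S_l\av{h_k\phi_0}_m$ and $-S_l\av{\pi h_k(\phi_k-\phi_0)}_m$. The last two add up to $-S_l\av{h_k\bar\phi_k}_m$. The total is antisymmetric in $(k,l)$.
\end{proof}

Discard at most two subjects so that $n=3m$, and split the sample into three folds of size $m$. Using separate folds for separate nuisance estimates follows Newey and Robins (2018). Let $B$ be a sufficiently large constant, depending only on the constants in the conditions. Any undefined quantity below is set to zero.
\begin{enumerate}
\item \emph{Pilot fold.} Maximize $\sum_i\delta_i\ell(Z_i,R_i;\theta,b_{G_i})$ over $\theta\in\Theta$ and $b_g\in\mathcal A$, with $S_k$ in place of $s_k$. Call the result $\tilde\theta$. Let $\tilde c_g$ be $\sum_kA_{gk}(\tilde\theta)$ truncated to $[1/B,B]$, and let $\tilde a_g=A_g(\tilde\theta)/\tilde c_g$. Estimate $\ell_\theta$, $\ell_a$ and $s$ by substituting $\tilde\theta$, $\tilde a_g$ and $S_k$. Obtain $\tilde\Gamma_g$ by least squares among the cases at level $g$. Let $\phi$ be the resulting estimate of $e/s$, truncated coordinatewise to $[-B,B]$.
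\item \emph{Second fold.} Compute $A_{gk}$ on this fold and put $\hat a_{gk}(\theta)=A_{gk}(\theta)/\tilde c_g$.
\item \emph{Main fold.} Compute \eqref{D} with the risk sets of this fold and put
\[
U(\theta)=\sum_{i}\delta_i\sum_k\hat a_{G_ik}(\theta)\,D_k(Z_i,R_i;\theta).
\]
\end{enumerate}
Let $\UU$ be the sum of $U$ over the three cyclic assignments of the folds. Let $\hat\theta$ be the root of $\UU$ nearest to one of the pilot estimates. Let $\hat\cI$ be the symmetric part of $-n^{-1}\dot\UU(\hat\theta)$.

\begin{theorem}\label{main}
Assume (C1)--(C3). Then $E\,\UU(\theta_0)=0$ for every $n$. If $d_n=o(n)$, then
\[
\sqrt n(\hat\theta-\theta_0)=\cI^{-1}n^{-1/2}\sum_{i=1}^n\cS_i+o_p(1),\qquad
\sqrt n\,\cI^{1/2}(\hat\theta-\theta_0)\Rightarrow N(0,\Id),
\]
and $\hat\cI-\cI\to0$ in probability. Moreover, $\cI^{-1}$ is the semiparametric information bound in model \eqref{model}.
\end{theorem}

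For constant $G$, the variance $\cI^{-1}$ is that of the estimator of Nevo et al., whose efficiency without auxiliary covariates is due to Lu and Tsiatis (2005). The theorem places no lower bound on the $p_g$. For a fixed law with infinitely many levels, $d_n=o(n)$ holds automatically by dominated convergence.

Putting time into the level removes the parametric form of the baseline hazard ratios as well.

\begin{corollary}\label{cor}
Let $Q$ take at most $q_n$ values. Let the intensity of a subtype-$k$ failure with $Q=q$ be $\xi(t)\lambda(t,q)a_k(t,q)\exp(\beta_{0k}^Tx)$, where $\lambda$ is arbitrary, $a(t,q)\in\mathcal A$ and $|a(t,q)-a(t',q)|\le C|t-t'|^\gamma$. Assume MAR$_{T,X,Q}$, (C1), (C4) and the first sentence of (C2). Divide $[0,\tau]$ into $L$ equal intervals, and let $G$ record $Q$ and the interval containing $T$. If $nL^{-2\gamma}\to0$ and $q_nL=o(n)$, then $\sqrt n\,\hat\cI^{1/2}(\hat\beta-\beta_0)\Rightarrow N(0,\Id)$.
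\end{corollary}

For bounded $q_n$, the single choice $L=\lceil n/\log n\rceil$ works for every $\gamma>1/2$.

\section{Estimation and inference with many more levels}

When the number of levels is of order $n$ or larger, $a_g$ cannot be estimated consistently at a typical level. Lemma \ref{key} does not need consistency, however, and one other case from the same level is enough. We work in the basic model.

In the first half of the sample, form disjoint pairs $(i,j)$ of cases that share a level, taking the cases in order of index. To each pair assign a different subject $l$ from the second half, again in order of index. Write $X_i=X_i(T_i)$, $X_j=X_j(T_j)$ and $X_l'=X_l(T_i)$. For each triple define
\begin{align*}
\Psi_1(\beta)&=O_j\,\xi_l(T_i)\exp\{\beta_{Y_j}^T(X_l'-X_j)\}\,(X_i-X_l'),\\
\Psi_k(\beta)&=O_iO_j\,\frac{\partial}{\partial\beta_k}\log\expit\{(\beta_{Y_i}-\beta_{Y_j})^T(X_i-X_j)\},\qquad k=2,\dots,K.
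\end{align*}
The functions $\Psi_2,\dots,\Psi_K$ are the familiar conditional logistic scores for matched pairs, and they identify the differences $\beta_k-\beta_1$. The function $\Psi_1$ identifies the rest. It compares case $i$, whose subtype may be missing, with a sampled control (Thomas, 1977), using a weight borrowed from case $j$.

Let $\Psi=(\Psi_1,\dots,\Psi_K)$, and let $\check\beta$ minimize $|\sum\Psi(\beta)|$ over $\Theta$, where the sum runs over triples. Let $\check V=(\sum\dot\Psi)^{-1}(\sum\Psi\Psi^T)(\sum\dot\Psi)^{-T}$, evaluated at $\check\beta$.

\begin{theorem}\label{pairs}
In the basic model, assume (C1), (C2) and (C4), and let $G$ have at most $d=o(n^2)$ levels. Then
\[
|\check\beta-\beta_0|=O_p\big(n^{-1/2}+\sqrt d/n\big),\qquad \check V^{-1/2}(\check\beta-\beta_0)\Rightarrow N(0,\Id).
\]
\end{theorem}

\section{Lower bounds and failure of the partial likelihood}

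Let $\mathcal P_d$ be the class of laws in the basic model with at most $d$ levels, $K=2$, $X\in\{-1,1\}$ and $\Theta=[-1,1]^2$ that satisfy (C1), (C2) and (C4) with $\epsilon=1/4$.

\begin{theorem}\label{lower}
(a) There is $c>0$ such that, for all $n$, all $d\ge2$ and every estimator $\bar\beta$,
\[
\sup_{P\in\mathcal P_d}P\Big\{|\bar\beta-\beta_0|\ge c\min\big(1,\;n^{-1/2}+\sqrt d/n\big)\Big\}\ge\tfrac14 .
\]
(b) If $d/n\not\to0$, no estimator satisfies $\sqrt n\,\cI^{1/2}(\bar\beta-\beta_0)\Rightarrow N(0,\Id)$ along every sequence of laws in $\mathcal P_d$.
\end{theorem}

Thus, uniformly over $\mathcal P_d$, efficient estimation is possible exactly when $d=o(n)$. Root-$n$ estimation is possible exactly when $d=O(n)$, and consistent estimation exactly when $d=o(n^2)$. The partial likelihood stops much earlier.

\begin{proposition}\label{fail}
Let $\hat\beta^L$ maximize the partial likelihood $L^\star_{Q2}$ of Nevo et al., with $Q=G$, a constant baseline hazard ratio and unrestricted probabilities $P(G=g\mid Y=k)$. Suppose that $d/\sqrt n\to\infty$ and $d\le n$. There are laws in $\mathcal P_d$, under which that model is correct and $\beta_0=0$, such that $P(|\hat\beta^L|\ge cd/n)\to1$ for some $c>0$.
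\end{proposition}

Finally, the conditional independence of $G$ and $X$ is needed. Suppose that we observe $n$ copies of $(G,A,V)$, where $G$ has $d\lesssim n\log n$ levels, $A$ and $V$ are binary, and $\epsilon\le P(A=1\mid G)\le1-\epsilon$. Zeng et al.\ (2024, Theorem 2) show that the minimax mean squared error for $\chi=E\{E(V\mid G,A=1)\}$ is at least of order $\{d/(n\log n)\}^2$. Give each subject a fair $X\in\{0,1\}$ and a unit exponential failure time, censored at $\tau$. For a case with $X=0$, draw $G$, $O$ and $Y$ independently and uniformly. For a case with $X=1$, keep $G$, set $O=A$, and if $A=1$ report subtype 1 with probability $1/4+V/2$. These data follow a two-subtype Cox model under MAR$_{T,X,Q}$, with $\exp(\beta_1)=1/2+\chi$. Hence, if $G$ may depend arbitrarily on $X$, mean squared error of order $1/n$ is unattainable once $d\gg\sqrt n\log n$.

\section{Discussion}

The number of nuisance parameters in the theorem of Nevo et al.\ can be raised from a constant to $o(n)$, with efficient inference and still without a model for the missingness. An analyst can therefore keep a fine classification of the cases when it is needed to justify MAR.

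The results have limits. Efficiency refers to model \eqref{model}, in which each level has its own $\lambda_g$. If these functions are known to be proportional, our estimators remain valid but need not be efficient. Theorem \ref{pairs} covers only the basic model, and we have not found the best constant when $d$ is of order $n$. We report no simulations, so the finite-sample cost of splitting the data remains to be assessed.

\appendix

\section{Proof of Theorem \ref{main}}

Throughout, $c$ and $C$ are positive constants that depend only on the conditions. Time integrals are over $[0,\tau]$, and $\theta=\theta_0$ unless stated otherwise. By (C1) and (C2), $h_k$, $s_k$, $c_g$ and $p_g^{-1}\int\lambda_g\,dt$ all lie in $[c,C]$.

For a bounded predictable $F$, the sum $\sum_i\delta_iF(Z_i,R_i)$ over a fold has compensator
\begin{equation}\label{comp}
m\sum_g\int\lambda_g\sum_la_{gl}\av{h_l\bar F_l}_m\,dt .
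\end{equation}
Write $\mathcal M(F)$ for the sum minus its compensator. If $|F(z,r)|\le\rho(t,g)$ with $\rho$ predictable, the martingale isometry (Andersen et al., 1993, Chapter II) gives
\begin{equation}\label{iso}
E\sum_i\delta_i|F|\le Cm\sum_g\int\lambda_gE\rho\,dt,\qquad
E|\mathcal M(F)|^2\le Cm\sum_g\int\lambda_gE\rho^2\,dt .
\end{equation}
When we work on one fold, the other two are placed in the initial $\sigma$-field.

\paragraph{Step 1: the efficient score.}
For a case, MAR gives $P(Y=k\mid Z,R=0)\propto a_{Gk}h_k(Z)$. Therefore
\begin{align*}
\ell_\theta&=E(\dot h_Y/h_Y\mid Z,R)-E(\dot h_Y/h_Y\mid T,G),\\
(\ell_a)_k&=P(Y=k\mid Z,R)-P(Y=k\mid T,G).
\end{align*}
For $v=(v_2,\dots,v_K)$ and $v_1=0$, we get $E_g(v^T\ell_a)^2\ge E_g\{O\Var(v_Y\mid Z)\}\ge c|v|^2$. So $\Gamma_g$, $e$ and $\cS_i$ are bounded. The two formulas also give
\begin{equation}\label{eprop}
\begin{gathered}
\sum_ka_{gk}h_k(e_k-e_0)=0,\qquad \sum_ka_{gk}\av{h_k\bar e_k}=\sum_ka_{gk}\av{h_ke_0}=0,\\
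E_g\{e\,I(Y=k)\}=0 .
\end{gathered}
\end{equation}
The middle identity says that $E_g(e\mid T)=0$. The last follows from it and from $E_g(e\ell_a^T)=0$ when $k\ge2$, and by subtraction when $k=1$.

Let $\phi^*=e/s$, and take $B$ large enough that $|\phi^*|\le B$ and $c_g\in[1/B,B]$. Let $D_k^*$ be \eqref{D} with $\phi^*$ and population averages. We claim that
\begin{equation}\label{star}
\begin{gathered}
\sum_ka_{gk}D_k^*=e,\qquad
\int\lambda_g\sum_la_{gl}\av{h_l\bar D^*_{k,l}}\,dt=0,\\
E\Big(\delta\sum_ka_{Gk}\dot D_k^*\Big)=-\cI .
\end{gathered}
\end{equation}
The first claim is immediate from \eqref{eprop}. For the second, Lemma \ref{key}(ii) and \eqref{eprop} give $\sum_la_{gl}\av{h_l\bar D^*_{k,l}}=-\av{h_k\bar e_k}$. Its integral against $\lambda_g$ is $-p_gE_g\{eI(Y=k)\}/a_{gk}=0$. For the third, differentiate $\sum_{k,l}a_{gk}a_{gl}\av{h_l\bar D^*_{k,l}}=0$ in $\theta$, holding $\phi^*$ and the law of $(\xi,X)$ fixed. Integrating against $\lambda_g$ and summing over $g$ gives
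\[
E\Big(\delta\sum_ka_{Gk}\dot D^*_k\Big)=-E\{\delta\,e\,(\dot h_Y/h_Y)^T\}=-E(\delta\,e\,\ell_\theta^T)=-\cI .
\]

\paragraph{Step 2: the pilot fold.}
Since $m\le n$ and $m\asymp n$,
\begin{equation}\label{count}
\begin{gathered}
E\frac1{1+N_g}\le\min\Big(1,\frac1{mp_g}\Big),\qquad
\sum_gp_g\min\Big(1,\frac1{mp_g}\Big)\le\frac{Cd_n}n,\\
\sum_g\min\{mp_g,(mp_g)^{1/2}\}\le(md_n)^{1/2}.
\end{gathered}
\end{equation}
The last bound is the Cauchy--Schwarz inequality. Let
\[
\Delta(t)=\sup_{\theta\in\Theta}\sum_k\big(|S_k-s_k|+|\dot S_k-\dot s_k|\big)(t;\theta)
\]
on the pilot fold. For each $t$, these are averages of bounded Lipschitz functions of $\theta$. A finite net and Chebyshev's inequality give $\sup_tE\Delta(t)\to0$.

With probability tending to one, at least $\epsilon m/2$ pilot subjects are at risk at $\tau$. Replacing $S_k$ by $s_k$ then changes the pilot criterion by at most $C\sum_i\delta_i\Delta(T_i)$, which is $o_p(m)$ by \eqref{iso}. The function $\ell$ is bounded and Lipschitz on $\Theta\times\mathcal A$. Using a $\kappa$-net of this set,
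\[
E\sup_{\theta,b}\Big|\sum_i\delta_iI(G_i=g)\,\ell-mp_gE_g\ell\Big|\le C\kappa mp_g+C_\kappa\min\{mp_g,(mp_g)^{1/2}\}.
\]
Sum over $g$, use \eqref{count}, and let $\kappa\to0$. The criterion is within $o_p(m)$ of its population version, uniformly over $\theta$ and all arrays $(b_g)$. By (C3), $\tilde\theta-\theta_0=o_p(1)$.

Call an array $(\omega_g)$ \emph{negligible} if $\sum_gp_gE\min(1,|\omega_g|)\to0$. This is convergence in probability at an independently drawn level, so the usual rules for $o_p(1)$ apply. By \eqref{count}, the level-$g$ average of a bounded nonrandom function differs negligibly from its $E_g$-mean. With Lemma \ref{key}(i), this shows that $\tilde c_g-c_g$ and $\tilde a_g-a_g$ are negligible.

The level-$g$ average of $\Delta(T_i)$ is also negligible. Indeed, its numerator has mean at most $Cmp_g\sup_tE\Delta(t)$, and $P(N_g<mp_g/2)\le\min\{1,4/(mp_g)\}$. The estimated scores are bounded, and they differ from the true scores by at most $C\{|\tilde\theta-\theta_0|+|\tilde a_g-a_g|+\Delta(t)\}$. Since $E_g(\ell_a\ell_a^T)\succeq c\,\Id$, it follows that $\tilde\Gamma_g-\Gamma_g$ is negligible. Finally,
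\[
|\phi-\phi^*|(z,r)\le C\zeta(t,g),\qquad
\zeta=\min\{1,\,|\tilde\theta-\theta_0|+|\tilde a_g-a_g|+|\tilde\Gamma_g-\Gamma_g|+\Delta(t)\}.
\]
This holds by smoothness when $\zeta$ is small, and by truncation otherwise.

Now let $\av\cdot_m$ refer to the main fold. Put $\rho=\zeta+\sum_F|\av F_m-\av F|$, where $F$ ranges over $h_k$, $\dot h_k$, $h_k\phi_0^*$, $\phi_0^*\dot h_k^T$ and $h_k\bar\phi_k^*$ for $k=1,\dots,K$. Each of these differences has second moment at most $C/m$. So $\rho$ is bounded and predictable, and
\begin{equation}\label{rho}
|D_k-D_k^*|+|\dot D_k-\dot D_k^*|\le C\rho,\qquad
\sum_gr_g\to0,\quad\text{where } r_g=\int\lambda_gE\rho^2\,dt .
\end{equation}

\paragraph{Step 3: the value at $\theta_0$.}
From now on $N_g$ refers to the second fold. Put $\kappa_g=I(N_g>0)\,c_g/\tilde c_g$ and $\varepsilon_g=\hat a_g-\kappa_ga_g$. Condition on the pilot fold, the main fold, and the case indicators and levels in the second fold. By Lemma \ref{key}(i), the $\varepsilon_g$ are then independent and centered, with second moments at most $C/(1+N_g)$. Both $\kappa_g-1$ and $\hat a_g-a_g$ are bounded and negligible. Write
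\[
V_{gk}=\sum_i\delta_iI(G_i=g)D_k(Z_i,R_i),\qquad
U(\theta_0)=\underbrace{\sum_{g,k}\kappa_ga_{gk}V_{gk}}_{U_1}+\underbrace{\sum_{g,k}\varepsilon_{gk}V_{gk}}_{U_2}.
\]
By \eqref{comp} and Lemma \ref{key}(ii), $U_1$ has compensator zero. Hence $EU_1=EU_2=0$ for every $n$, which is the first assertion of the theorem. Also $U_1=\mathcal M(\kappa_g\sum_ka_{gk}D_k)$. By \eqref{star}, \eqref{rho} and \eqref{iso},
\[
E|U_1-\mathcal M(e)|^2\le Cm\sum_g\{p_gE(\kappa_g-1)^2+r_g\}=o(m).
\]

Next consider $V_{gk}$. Its martingale part has second moment at most $Cmp_g$, and also first absolute moment at most $Cmp_g$. Its compensator is
\[
m\int\lambda_g\sum_la_{gl}\{S_k\av{h_l\bar\phi_l}_m-S_l\av{h_k\bar\phi_k}_m\}\,dt .
\]
With $\phi^*$ and population averages this integral vanishes, by \eqref{star}. So the compensator is at most $Cm\int\lambda_g\rho\,dt$ in norm. Therefore
\begin{equation}\label{V}
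\begin{aligned}
E|V_{gk}|^2&\le Cmp_g+Cm^2p_gr_g,\\
E|V_{gk}|&\le C\min\{mp_g,(mp_g)^{1/2}\}+Cm(p_gr_g)^{1/2}.
\end{aligned}
\end{equation}
Since $V_{gk}$ is independent of the second fold, \eqref{count} and \eqref{V} give
\[
E|U_2|^2\le C\sum_{g,k}\min\Big(1,\frac1{mp_g}\Big)E|V_{gk}|^2\le Cd_n+Cm\sum_gr_g=o(n).
\]
Adding the three assignments yields $\UU(\theta_0)=\sum_{i=1}^n\cS_i+o_p(\sqrt n)$.

\paragraph{Step 4: the derivative and the root.}
We have
\[
\dot U(\theta_0)=\sum_i\delta_i\sum_k\hat a_{G_ik}\dot D_k(Z_i,R_i)+\sum_{g,k}V_{gk}\,(\partial_\theta\hat a_{gk})^T .
\]
The derivatives $\partial_\theta\hat a_{gk}$ are bounded, so the second sum is $o_p(m)$ by \eqref{V} and \eqref{count}. In the first sum, replacing $\hat a$ by $a$ and $\dot D$ by $\dot D^*$ costs $o_p(m)$, by \eqref{iso} and \eqref{rho}. What remains is a sum of bounded independent terms, each with mean $-\cI$ by \eqref{star}. The second derivative of $\UU$ is at most $Cn$. Hence, uniformly in $\theta$,
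\[
n^{-1}\dot\UU(\theta)=-\cI+o_p(1)+O(|\theta-\theta_0|).
\]
With probability tending to one, $\theta\mapsto\theta+n^{-1}\cI^{-1}\UU(\theta)$ therefore maps a fixed small ball about $\theta_0$ into itself, with Lipschitz constant at most $1/2$. So $\UU$ has exactly one root in the ball, at distance $O_p(n^{-1/2})$ from $\theta_0$. This root is $\hat\theta$, because $\tilde\theta$ is consistent. Taylor's formula gives the expansion in the theorem and $\hat\cI-\cI=o_p(1)$. Lindeberg's theorem gives the normal limit.

\paragraph{Step 5: the information bound.}
Let $\Gamma_{g2},\dots,\Gamma_{gK}$ be the columns of $\Gamma_g$, and let $\Gamma_{g1}=0$. For small $v$, consider the submodel with $\theta=\theta_0+v$,
\[
a_{gk}(v)\propto a_{gk}\exp(-v^T\Gamma_{gk}),\qquad
\lambda_g(t;v)=\frac{\lambda_g(t)\,s(t,g)}{\sum_ka_{gk}(v)s_k(t;\theta_0+v)} .
\]
Here the $s_k$ are computed under the true law. The function $\pi$ and the mechanisms generating censoring and covariates are unchanged. The intensity of each observed mark is multiplied by $\exp\{\ell(z,r;\theta_0+v,a_g(v))-\ell(z,r;\theta_0,a_g)\}$, whose gradient at $v=0$ is $e$. By the likelihood formula for marked point processes (Andersen et al., 1993, Section II.7), one subject's log likelihood has score $\cS_i$ and three bounded derivatives. The submodel is thus locally asymptotically normal with information $\cI$. The convolution theorem (van der Vaart, 1998, Chapter 8), applied along subsequences on which $\cI$ converges, shows that no regular estimator improves on $\cI^{-1}$. The estimator $\hat\theta$ attains this bound. \qed

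\section{Proofs for the basic model}

\paragraph{Condition (C4) implies (C3).}
Suppose that $F(z,k)=v_k^Tx-f_k(t,g)$ for $k=1,\dots,K$ and some functions $f_k$. By (C2) and (C4),
\[
E(\delta F^2)\ge\sum_{g,k}\int\lambda_ga_{gk}\av{\pi h_kF_k^2}\,dt\ge c|v|^2 .
\]
The function $v^Te$ has this form, so $\cI\succeq c\,\Id$. The function $F=\ell(\cdot\,;\beta_0,a_g)-\ell(\cdot\,;\beta,b_g)$ also has this form, with $v=\beta_0-\beta$. It is bounded, and $E\{\delta\exp(-F)\}=E\delta$. Hence
\[
E(\delta F)=E[\delta\{\exp(-F)-1+F\}]\ge cE(\delta F^2)\ge c|\beta-\beta_0|^2 .
\]

\paragraph{Proof of Corollary \ref{cor}.}
Let $P'$ be the law obtained by freezing $a(t,q)$ at the left end of each interval. Every failure intensity changes by a factor $1+O(L^{-\gamma})$, and the integrated intensity is bounded. The likelihood formula gives $dP'/dP=1+O(L^{-\gamma})$ uniformly. So the laws of the two samples have divergence $O(nL^{-2\gamma})$, and their total variation distance tends to zero. The law $P'$ belongs to the basic model, with the same $\beta_0$, at most $q_nL$ levels, and $a_g\in\mathcal A$. The other bounds in (C2) and (C4) hold with $\epsilon/2$ for large $n$. Apply Theorem \ref{main} under $P'$. \qed

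\paragraph{Proof of Theorem \ref{pairs}.}
Let $N_g$ count the cases at level $g$ among the first $n'=\lfloor n/2\rfloor$ subjects, and put $x_g=n'p_g$. The number of triples is $M=\sum_g\lfloor N_g/2\rfloor$. Since $\lfloor N/2\rfloor\ge NI(N\ge2)/3$, we have $E\lfloor N_g/2\rfloor\ge c\min(x_g,x_g^2)$. Also $\Var\lfloor N_g/2\rfloor\le\min(x_g,x_g^2)$. For $x_g\le1$ this follows from $\lfloor N/2\rfloor^2\le N(N-1)$, and for $x_g>1$ from $|\lfloor N/2\rfloor-N/2|\le1/2$. Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983), so $\Var M\le C\,EM$. Jensen's inequality for the convex function $x^2/(1+x)\le\min(x,x^2)$ gives $EM\ge cn^2/(n+d)$. Hence
\begin{equation}\label{M}
P\{M\ge cn^2/(n+d)\}\to1,
\end{equation}
and this lower bound tends to infinity.

Condition on the case indicators and levels in the first half. The triples are then independent. Let $E_g$ now denote expectation for a triple at level $g$, and let $\Psi^\circ(\beta)$ be the average of $E_g\Psi(\beta)$ over the triples. We show that
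\begin{equation}\label{ident}
E_g\Psi(\beta_0)=0,\qquad |\Psi^\circ(\beta)|\ge c|\beta-\beta_0|\quad(\beta\in\Theta).
\end{equation}
Put $v_k=\beta_k-\beta_{0k}$.

First consider the differences $v_k-v_1$. Given $Z_i$, $Z_j$ and $O_i=O_j=1$, the two subtypes are independent, with probabilities proportional to $a_{gk}\exp(\beta_{0k}^TX)$. Given also the unordered pair of distinct subtypes, their observed order has probability $\expit\{(\beta_{0Y_i}-\beta_{0Y_j})^T(X_i-X_j)\}$. Thus
\[
E_g\big[O_iO_j\log\expit\{(\beta_{Y_i}-\beta_{Y_j})^T(X_i-X_j)\}\big]
\]
has zero gradient at $\beta_0$. It depends on $\beta$ only through differences. On $\Theta$, its second derivative in direction $v$ is at most
\[
-cE_g\big[O_iO_j\{(v_{Y_i}-v_{Y_j})^T(X_i-X_j)\}^2\big]\le-c\sum_k|v_k-v_1|^2,
\]
by (C2) and (C4). It follows that $\sum_{k\ge2}(v_k-v_1)^TE_g\Psi_k(\beta)\le-c\sum_k|v_k-v_1|^2$. Averaging over the triples gives $|\Psi^\circ(\beta)|\ge c\max_k|v_k-v_1|$.

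Next take $\beta'=\beta_0+(v_1,\dots,v_1)$. As in Lemma \ref{key}(i),
\[
E_g\{I(R_j=k)\exp(-\beta_k'^TX_j)\}=a_{gk}c_g',\qquad
c'_g=p_g^{-1}\int\lambda_g\av{\pi\exp(-v_1^Tx)}\,dt\ge c .
\]
Let $H(x)=\sum_ka_{gk}\exp(\beta_{0k}^Tx)$, and let $(\xi,X)$ and $(\xi',X')$ be independent copies of $(\xi(t),X(t))$. Then
\[
E_g\Psi_1(\beta')=\frac{c_g'}{p_g}\int\lambda_g\,E\{\xi\xi'H(X)H(X')\exp(v_1^TX')(X-X')\}\,dt .
\]
This vanishes at $v_1=0$ by symmetry. In general, symmetrizing shows that the inner expectation has scalar product with $v_1$ equal to
\[
-\tfrac12E\big[\xi\xi'H(X)H(X')\{\exp(v_1^TX)-\exp(v_1^TX')\}\,v_1^T(X-X')\big]\le-c|v_1|^2 .
\]
So $|\Psi_1^\circ(\beta')|\ge c|v_1|$. By Lipschitz continuity, $|\Psi_1^\circ(\beta)|\ge c|v_1|-C\max_k|v_k-v_1|$. Together with the bound for the differences, this proves \eqref{ident}. In particular, $J=\dot\Psi^\circ(\beta_0)$ has a bounded inverse.

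Let $\Omega$ be the average of $E_g(\Psi\Psi^T)$ at $\beta_0$. The first part of \eqref{ident} stays true if $\beta_0$ is varied in $h_k$ while $\lambda_g$, $a_g$, $\pi$ and the law of $(\xi,X)$ are held fixed. The resulting laws of a triple have bounded scores. Differentiating and applying the Cauchy--Schwarz inequality gives $|J^Tw|^2\le Cw^T\Omega w$ for all $w$. Hence $\Omega\succeq c\,\Id$.

The summands $\Psi$ and their first two derivatives are bounded. So $M^{-1}\sum\Psi-\Psi^\circ$ and its derivative tend to zero in probability, uniformly on $\Theta$. By \eqref{ident}, $\check\beta$ is consistent. The contraction argument of Step 4 shows that it is a root with probability tending to one, and that
\[
\check\beta-\beta_0=-J^{-1}M^{-1}\sum\Psi(\beta_0)+o_p(M^{-1/2}).
\]
Likewise $M\check V-J^{-1}\Omega J^{-T}=o_p(1)$. The conditional Lindeberg theorem and \eqref{M} complete the proof. \qed

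\section{Proofs for Section 5}

In both proofs, $X=\pm1$ is fair and constant in time, and the total hazard is 1 for each value of $X$. Censoring occurs only at $\tau=\log2$, so $P(\delta=1)=1/2$.

\paragraph{Proof of Theorem \ref{lower}.}
We compare mixtures over random signs, as in Robins et al.\ (2009). Use $2J\le d$ levels $g=(j,\iota)$, with blocks $j=1,\dots,J$ and $\iota=\pm1$. Code the two subtypes as $y=\pm1$. For $0\le u\le1/8$ and signs $\sigma=(\sigma_1,\dots,\sigma_J)$, give the mark $(g,y)$ the intensity
\[
\frac1{4J}\Big(1+\frac{\iota\sigma_jy}2\Big)(1+uxy).
\]
This is a basic model with $a_{gk}\in\{1/4,3/4\}$ and $\beta=(1,-1)\operatorname{artanh}u$. The block $j$ of a case is uniform and independent of $(T,X)$. So the joint law of the times, covariates, case indicators and blocks does not depend on $(u,\sigma)$. Given these, a case has
\begin{align*}
P(\iota,\ \text{observed subtype }y)&=\tfrac14(1+\iota\sigma_jy/2)(1+uxy)\,\pi,\\
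P(\iota,\ \text{missing subtype})&=\tfrac12(1+\iota\sigma_jux/2)(1-\pi).
\end{align*}

Let $K_1(u)$ be the Kullback--Leibler divergence of this distribution at $u$ from the one at $0$. Let $K_0(u)$ be the divergence after both are averaged over $\sigma_j$. For the two choices of $\pi$ below, symmetry shows that neither quantity depends on $(x,\sigma_j)$. Let $\bar P_u$ be the law of the sample when the $\sigma_j$ are independent fair signs. The blocks are conditionally independent under $\bar P_u$. A block with one case contributes $K_0$ to the divergence. A block with $N$ cases contributes at most $NK_1$, by convexity. Therefore
\begin{equation}\label{KL}
\mathrm{KL}(\bar P_u\,\|\,\bar P_0)\le\frac n2\{(1-w)K_1(u)+wK_0(u)\},\qquad w=\Big(1-\frac1{2J}\Big)^{n-1}.
\end{equation}

(a) Take $J=\lfloor d/2\rfloor$ and
\[
\pi=\frac{1-2\iota\sigma_jux}{2(1-u^2)}\in[1/4,3/4].
\]
These laws lie in $\mathcal P_d$. Averaged over $\sigma_j$, each observed cell has probability
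\[
\frac{(1+uxy)(1-uxy)}{8(1-u^2)}=\frac18,
\]
and each missing cell has probability $1/4$. So $K_0=0$. All cell probabilities are smooth in $u$ and bounded away from zero, so $K_1\le Cu^2$. By \eqref{KL}, the divergence is at most $Cu^2n\min(1,n/d)$. Take $u=c\min(1,n^{-1/2}+\sqrt d/n)$ with $c$ small. The divergence is then at most $1/2$, and by Pinsker's inequality so is the total variation distance. The two values of $\beta$ are more than $u$ apart. Hence any estimator errs by at least $u/2$ with probability at least $1/4$ under one of the mixtures, and so under one of its components.

(b) Pass to a subsequence and choose $J$ with $2J\le d$ and $2J/n\to\gamma\in(0,\infty)$. Take $\pi=1/2$. Expanding the logarithms gives $K_1=5u^2/16+O(u^4)$ and $K_0=u^2/4+O(u^4)$. With $u=n^{-1/2}$, \eqref{KL} yields
\begin{equation}\label{gap}
\limsup\mathrm{KL}(\bar P_u\,\|\,\bar P_0)\le\frac5{32}-\frac{\exp(-1/\gamma)}{32}.
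\end{equation}
The matrix $\cI$ does not depend on $\sigma$ or $J$, and it is continuous in $u$. At $u=0$, the covariate $X$ is centered and independent of the other variables. So $\Gamma_g=0$, and the $k$th coordinate of $e$ is $X\,P(Y=k\mid G,R)$. With $v=(1,-1)^T$, this gives
\[
v^T\cI v=\tfrac12\big(\tfrac12+\tfrac12\cdot\tfrac14\big)=\tfrac5{16}.
\]
Suppose that an estimator as in (b) exists. Its convergence holds along every sequence of sign vectors, hence uniformly in $\sigma$. Then $\sqrt n\bar\beta$ converges to $N(0,\cI^{-1})$ under $\bar P_0$, and to $N(v,\cI^{-1})$ under $\bar P_{1/\sqrt n}$. The divergence between these limits is $v^T\cI v/2=5/32$. Divergence cannot increase under a statistic, and it is lower semicontinuous under weak convergence. This contradicts \eqref{gap}. \qed

\paragraph{Proof of Proposition \ref{fail}.}
Let $\beta_0=0$, $\pi=1/2$ and $a_g=(1/2,1/2)$, with $G$ independent of $T$ among cases. Take $d-1$ rare levels with $p_g=1/(4n)$, and one common level with the remaining probability. Let $b_{gk}$ be the product of the baseline hazard ratio for subtype $k$ and $P(G=g\mid Y=k)$. Up to a common factor, this is an arbitrary nonnegative array. The log partial likelihood of Nevo et al.\ is, up to a constant,
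\[
\mathcal L(\beta,b)=\sum_i\delta_i\Big[\log\sum_kI(R_i\in\{0,k\})\,b_{G_ik}\exp(\beta_kX_i)-\log\sum_{g,k}b_{gk}S_k(T_i;\beta)\Big],
\]
where $S_k$ uses the whole sample. Its Hessian in $\beta$ is at most $Cn$ wherever $\mathcal L$ is finite.

Let $\mathcal R$ be the set of cases at rare levels with missing subtype. Apart from the terms $X_ib_{G_ik}/(b_{G_i1}+b_{G_i2})$ with $i\in\mathcal R$, the gradient at $\beta=0$ is a combination of four sums, with coefficients bounded by 1. Three are sums of $X_i$: over the cases with $R_i=1$, with $R_i=2$, and with $R_i=0$ at the common level. The fourth is the sum of the risk-set means of $X$ at the failure times. It equals $\sum_jX_j\hat\Lambda(T_j)$, where $\hat\Lambda$ is the Nelson--Aalen estimator and $\hat\Lambda(\tau)=O_p(1)$. The $X_i$ are independent fair signs given everything else, so all four sums are $O_p(\sqrt n)$. Thus, uniformly in $(\beta,b)$,
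\begin{equation}\label{exp}
\mathcal L(\beta,b)=\mathcal L(0,b)+\sum_{i\in\mathcal R}X_i\frac{\beta_1b_{G_i1}+\beta_2b_{G_i2}}{b_{G_i1}+b_{G_i2}}+O_p(\sqrt n)|\beta|+O(n|\beta|^2).
\end{equation}

Let $N=|\mathcal R|$, and let $N'$ count the members of $\mathcal R$ that are the only case at their level. Their means are asymptotic to $d/8$ and $\exp(-1/4)\,d/8$. Replacing one subject changes either count by at most 2, and changes it with probability $O(d/n)$. By the Efron--Stein inequality, their variances are $O(d)$. So $N\le d$ and $2N'-N\ge d/20$ with probability tending to one.

Let $(\hat\beta^L,\hat b)$ be a maximizer. At each level counted by $N'$, move all the mass $\hat b_{g1}+\hat b_{g2}$ to subtype 1 if the case has $X_i=1$, and to subtype 2 otherwise. Call the new array $b'$. Since $S_1=S_2$ at $\beta=0$, we have $\mathcal L(0,b')=\mathcal L(0,\hat b)$. Take $v=c_1d/n$ with $c_1$ small. As $d/\sqrt n\to\infty$, \eqref{exp} gives, with probability tending to one,
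\[
\mathcal L((v,-v),b')-\mathcal L(0,\hat b)\ge v(2N'-N)-O_p(\sqrt n)\,v-Cnv^2\ge cd^2/n .
\]
It also gives $\mathcal L(\hat\beta^L,\hat b)-\mathcal L(0,\hat b)\le2d|\hat\beta^L|+Cn|\hat\beta^L|^2$. Because $(\hat\beta^L,\hat b)$ is a maximizer, $|\hat\beta^L|\ge cd/n$. \qed

\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Andersen, P. K., Borgan, \O., Gill, R. D. and Keiding, N. (1993). \emph{Statistical Models Based on Counting Processes}. Springer.

Bakoyannis, G., Zhang, Y. and Yiannoutsos, C. T. (2020). Semiparametric regression and risk prediction with competing risks data under missing cause of failure. \emph{Lifetime Data Analysis} 26, 659--684.

Bonhomme, S., Jochmans, K., Newey, W. K. and Weidner, M. (2026). Higher-order Neyman orthogonality in moment-condition models. arXiv:2605.10842.

Chang, W. and Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

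Dewanji, A. (1992). A note on a test for competing risks with missing failure type. \emph{Biometrika} 79, 855--857.

Gao, G. and Tsiatis, A. A. (2005). Semiparametric estimators for the regression coefficients in the linear transformation competing risks model with missing cause of failure. \emph{Biometrika} 92, 875--891.

Goetghebeur, E. and Ryan, L. (1995). Analysis of competing risks survival data when some failure types are missing. \emph{Biometrika} 82, 821--833.

Hait, S. (2026). Orthogonal validation-augmented Cox regression with internally validated failure indicators. arXiv:2608.28839.

Hyun, S., Lee, J. and Sun, Y. (2012). Proportional hazards model for competing risks data with missing cause of failure. \emph{Journal of Statistical Planning and Inference} 142, 1767--1779.

Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. \emph{Annals of Statistics} 11, 286--295.

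Lin, L., Su, F., Mou, W., Ding, P. and Wainwright, M. J. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

Lu, K. and Tsiatis, A. A. (2005). Comparison between two partial likelihood approaches for the competing risks model with missing cause of failure. \emph{Lifetime Data Analysis} 11, 29--40.

Nevo, D., Nishihara, R., Ogino, S. and Wang, M. (2016). The competing risks Cox model with and without auxiliary case covariates under weaker or no missing-at-random cause of failure. arXiv:1607.08882. Revised version in \emph{Lifetime Data Analysis} 24 (2018), 425--442.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. \emph{Econometrica} 16, 1--32.

Rathouz, P. J. (2003). Likelihood methods for missing covariate data in highly stratified studies. \emph{Journal of the Royal Statistical Society B} 65, 711--723.

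Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{Journal of the American Statistical Association} 89, 846--866.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electronic Journal of Statistics} 3, 1305--1321.

Thomas, D. C. (1977). Addendum to ``Methods of cohort analysis: appraisal by application to asbestos mining''. \emph{Journal of the Royal Statistical Society A} 140, 483--485.

van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

\endgroup
\end{document}
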